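# Optimal Any-Step Error Bounds for Flow Maps from Simulation-Free Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow map is trained once and then sampled with many schedules. Existing multi-step guarantees fix the schedule in advance or measure a residual along its own rollouts. We bound the error of an entire family of schedules by losses evaluated on training states. Let $\varepsilon$ be the Lagrangian self-distillation loss of a network that is Lipschitz in its inputs. Under the best law for sampling training times, the worst-case Wasserstein error caused by the finite-time map has order $\varepsilon^{1/3}$ over all schedules, $\varepsilon^{2/5}$ over all uniform grids, and $\sqrt{\varepsilon\log(1/\varepsilon)}$ over dyadic partitions. These rates come from one formula, valid for every Hölder order and every infinite set of step counts. Our lower bounds match it up to constants in these three cases and up to a power of $\log\log(1/\varepsilon)$ in general. We also show that differentiating the residual along the interpolant gives a simulation-free loss with a square-root guarantee for all schedules. That guarantee has optimal constants, and its map term decreases with the number of steps.

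## 1 Introduction

A generator of physical fields or robot trajectories should stay accurate and feasible when its sampling budget changes. Flow maps allow such changes, because one learned transition operator can be composed along any partition of time (Boffi et al., 2025a;b). A guarantee for this use should start from a loss that training evaluates and cover every schedule that may be deployed.

Anonymous (2027, Theorem 2) proved that the output law $p_{\mathcal P}$ of a schedule $\mathcal P$ satisfies

$$W_2(p_{\mathcal P},p_{\rm data})\le\sqrt{C\Delta_{\rm fm}}+e^{\Lambda}\sqrt{\mathcal E_{\rm lsd}(\mathcal P)},\tag{1}$$

together with a similar comparison of the terminal penalties of two schedules. Here $\Delta_{\rm fm}$ is the excess flow-matching risk, and $C,\Lambda$ are stability constants. The term $\mathcal E_{\rm lsd}(\mathcal P)$ is the energy of the Lagrangian self-distillation (LSD) residual along rollouts of $\mathcal P$. It differs from the training loss in both its states and its times. For a fixed $\mathcal P$, it can stay bounded away from zero while the training loss tends to zero (Proposition 4).

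We replace this energy by training losses. A schedule uses the residual only on a staircase in the triangle of time pairs. The error that a loss can certify depends on how many separate staircases share the training mass. For uniform grids, this leads to a question about the spacing of rational numbers.

**Table 1: Guarantees for composed flow maps.** The loss is $\varepsilon$, the network has Hölder order $\beta$ in time, and $|\mathcal P|$ is the longest step.

| Result | Loss | Schedules covered | Map error | Matching lower bound |
|---|---|---|---|---|
| Anonymous (2027) | LSD on rollouts of $\mathcal P$ | $\mathcal P$ | $\varepsilon^{1/2}$ | – |
| Theorem 1(a) | LSD on training states | all | $\varepsilon^{\beta/(2\beta+1)}$ | for every time law |
| Theorem 1(a) | LSD on training states | all uniform grids | $\varepsilon^{2\beta/(4\beta+1)}$ | for every time law |
| Theorem 1(a) | LSD on training states | all dyadic partitions | $\sqrt{\varepsilon\log(1/\varepsilon)}$ | for every time law |
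| Theorem 1(b) | mixed residual on training states | all | $\sqrt{\lvert\mathcal P\rvert\varepsilon}$ | including constants |

The paper has three main results.

▷ **Any-step bounds from the LSD loss.** We control distribution error and cross-schedule disagreement with no dependence on the number of steps. The supremum over schedules is inside the expectation, so the schedule may depend on the sample.

▷ **Optimal time sampling.** For every infinite set of step counts, we construct a law for the training times. No other law does better, apart from constants and possibly a power of an iterated logarithm.

▷ **A loss with a square-root guarantee.** Penalizing one derivative of the residual removes both the Hölder assumption and the loss in the exponent.

These results assume that the finite-time maps are spatially stable, whereas (1) assumes this only of the local velocity. For the LSD loss, we show that stability of the velocity alone is insufficient.

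## 2 Related Work

**Flow matching.** The velocity term in (1) comes from the Grönwall comparison of Albergo & Vanden-Eijnden (2023) and Benton et al. (2024). One-sided Lipschitz versions are also known; see Stéphanovitch (2026). We keep this term and improve the treatment of the finite-time map.

**One-step and few-step maps.** Boffi et al. (2025b) introduced LSD and state a one-step bound for $W_2^2$ that is linear in the loss. Such a bound needs the residual at start time zero, and Proposition 4(i) shows that the average over start times cannot replace it. Rapakoulias et al. (2026) bound the one-step MeanFlow error through the residual at the sampling destination. Wang et al. (2026, Proposition 6.3) show that averaging over destinations can hide an error at a prescribed destination. They therefore fit each destination separately, and prove finite-sample bounds for a fixed finite composition. Li et al. (2026) propagate errors along rollouts on a fixed grid, and Spagnoletti et al. (2026) study consistency samplers that add noise between steps. To our knowledge, no earlier work determines what one simulation-free loss certifies for an infinite family of schedules, or which time law is best for that purpose.

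**Classical tools.** Our telescoping argument is the standard one for numerical ODE solvers (Hairer et al., 1993). Recovering a value of a Hölder function from its $L^2$ norm, with exponent $\beta/(2\beta+1)$ in the squared norm, is classical interpolation (Nirenberg, 1959). We need a version that sums over arbitrarily many steps. The count of nearby fractions in our lower bound is the overlap estimate of Duffin & Schaeffer (1941). Penalizing derivatives of a residual is familiar from gradient-enhanced physics-informed networks (Yu et al., 2022).

## 3 Flow Maps with Terminal Constraints

Let $Z\sim p_0$ and $X\sim p_{\rm data}$ be independent vectors in $\mathbb R^d$ with finite second moments. Write $X_t=(1-t)Z+tX$ and $v_{\rm fm}(x,t)=\mathbb E[X-Z\mid X_t=x]$. Let $\mathbb T=\{(s,t):0\le s\le t\le1\}$.

A locally Lipschitz network $u:\mathbb R^d\times\mathbb T\to\mathbb R^d$ defines a map, a velocity and a residual:

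$$\begin{gathered}T(x;s,t)=x+(t-s)u(x;s,t),\qquad v(x,t)=u(x;t,t),\\ r(x;s,t)=\partial_tT(x;s,t)-v(T(x;s,t),t).\end{gathered}\tag{2}$$

For each $(x,s)$ the derivative exists for almost every $t$, and we set $r=0$ elsewhere. The excess flow-matching risk is

$$\Delta_{\rm fm}=\int_0^1\mathbb E|v(X_t,t)-v_{\rm fm}(X_t,t)|^2\,dt.$$

A schedule is a partition $\mathcal P=(0=t_0<\dots<t_J=1)$. Its sampler $G_{\mathcal P}$ composes the maps $T(\cdot;t_{j-1},t_j)$, and $p_{\mathcal P}$ is the law of $G_{\mathcal P}(Z)$.

**Any-step error.** For a family $\mathcal F$ of schedules, define

$$R_{\mathcal F}=\inf\Big\|\sup_{\mathcal P\in\mathcal F}|G_{\mathcal P}(Z)-X'|\Big\|_{L^2},\tag{3}$$

where the infimum is over couplings of $Z\sim p_0$ and $X'\sim p_{\rm data}$. The supremum is lower semicontinuous in $(Z,X')$, hence measurable. For a $G_\rho$-Lipschitz terminal penalty $\rho$, the definition gives

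$$\sup_{\mathcal P\in\mathcal F}W_2(p_{\mathcal P},p_{\rm data})\le R_{\mathcal F},\qquad
\mathbb E\sup_{\mathcal P,\mathcal Q\in\mathcal F}|\rho(G_{\mathcal P}(Z))-\rho(G_{\mathcal Q}(Z))|\le2G_\rho R_{\mathcal F}.\tag{4}$$

If an $L_{\rm con}$-Lipschitz violation $\nu\ge0$ vanishes on the data, then also $\mathbb E\sup_{\mathcal P\in\mathcal F}\nu(G_{\mathcal P}(Z))^2\le L_{\rm con}^2R_{\mathcal F}^2$. It therefore suffices to bound $R_{\mathcal F}$.

## 4 Simulation-Free Consistency Objectives

### 4.1 Time Sampling for a Family of Schedules

A *time law* is a probability measure $\pi$ on $\mathbb T$. Its LSD loss is

$$\mathcal L_\pi=\int_{\mathbb T}\mathbb E|r(X_s;s,t)|^2\,\pi(ds,dt).\tag{5}$$

Fixed time weights can be absorbed into $\pi$ after normalization. Stop-gradients do not change the value of the loss.

Let $\mathcal K=\{K_1<K_2<\cdots\}$ be an infinite set of step counts. The family $\mathcal F_{\mathcal K}$ consists of the schedules in which every step is a cell $[(j-1)/K,j/K]$ for some $K\in\mathcal K$. Different steps may use different $K$. Two cases are of particular interest.

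- For $\mathcal K=\mathbb N$, the family contains every uniform grid.
- For $\mathcal K=\{1,2,4,\dots\}$, it consists of the dyadic partitions. For every $J$, one of these has exactly $J$ steps, all shorter than $2/J$.

Let $\mu_K$ be the law of $(\lfloor Kt\rfloor/K,t)$ for uniform $t\in[0,1]$. This is the staircase of the uniform $K$-step grid. Let $B_\omega=\{(s,t)\in\mathbb T:t-s\le\omega\}$. For $\mathcal F_{\mathcal K}$ we use

$$\pi_n=\frac1{2n}\sum_{i=1}^n\mu_{K_i}+\frac12\,{\rm Unif}(B_{1/K_n}).\tag{6}$$

Half of the mass trains the $n$ coarsest grids at their exact knots. The other half covers all shorter steps.

For the family $\mathcal F_{\rm all}$ of all schedules, we adopt the convention $K_n=1$ and $\pi_n={\rm Unif}(\mathbb T)$ for every $n$.

### 4.2 Mixed Residual Loss

For $u\in C^2$, differentiate the residual along the interpolation line:

$$\mathcal L_{\rm mix}=\iint_{\mathbb T}\mathbb E\big|\partial_sr(X_s;s,t)+D_xr(X_s;s,t)(X-Z)\big|^2\,ds\,dt.\tag{7}$$

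The integrand requires one Jacobian–vector product of $r$ and no rollout. It vanishes when $T$ is the exact flow of $v$, because $r$ is then identically zero. The random direction $X-Z$ therefore creates no variance floor.

## 5 Any-Step Distribution and Cross-Schedule Bounds

We use two conditions on the model. Neither requires a well-posed reference flow or a smooth data law.

**(A1) Spatial stability.** For some integrable $\ell:[0,1]\to\mathbb R$, each map $T(\cdot;s,t)$ is $\exp(\int_s^t\ell)$-Lipschitz.

If the shared network $u$ is $L$-Lipschitz in $x$, then (A1) holds with $\ell\equiv L$. Set

$$w(t)=e^{\int_t^1\ell},\quad C=\int_0^1w^2,\quad\Lambda=\int_0^1\ell_+,\quad
\Gamma_{\mathcal P}=\sum_j\int_{t_{j-1}}^{t_j}(t-t_{j-1})w(t)^2\,dt\le C|\mathcal P|.\tag{8}$$

For $\ell\ge0$, the formulas for $C$ and $\Lambda$ are those used in (1).

For $\beta>0$ and $N=\lceil\beta\rceil-1$, let $[U]_\beta$ be the $(\beta-N)$-Hölder constant of $D^NU$ on $\mathbb T$. We use the maximum norm on time pairs and the induced norms on derivatives.

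**(A2) Time regularity.** The network is $L$-Lipschitz in $x$, with $L\ge1$. There are $M>0$ and $q\ge1$ such that every solution $\gamma$ of $\dot\gamma_t=v(\gamma_t,t)$ on $[0,1]$ satisfies

$$[(s,t)\mapsto u(\gamma_s;s,t)]_\beta\le M\big(1+\min_\tau|\gamma_\tau|\big)^q.$$

Moreover, $H:=M(1+\|Z\|_{L^{2q}}+\|X-Z\|_{L^{2q}})^q$ is finite.

A network that is Lipschitz in all its inputs satisfies (A2) with $\beta=q=1$. For larger $\beta$, the displayed bound follows from the chain rule when $u$ is Lipschitz in $x$ and has continuous derivatives of polynomial growth up to order $\lceil\beta\rceil$.

Define the *effective number of schedules* at loss level $\varepsilon>0$ by

$$n_\varepsilon=\min\{n\ge1:\ \sqrt{n\varepsilon}\ge H(nK_n)^{-\beta}\}.\tag{9}$$

Below, $c_\beta$ denotes positive constants that depend only on $\beta$.

**Theorem 1 (Any-step error from training losses).** *Assume (A1).*

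*(a) Assume also (A2), and let $\mathcal F$ be $\mathcal F_{\rm all}$ or $\mathcal F_{\mathcal K}$. For every $n$ with $nK_n\ge L$,*

$$R_{\mathcal F}\le\sqrt{C\Delta_{\rm fm}}+c_\beta e^\Lambda\left(\sqrt{n\mathcal L_{\pi_n}}+\frac{H}{(nK_n)^\beta}+L\sqrt{\frac{\Delta_{\rm fm}}{nK_n}}\right).\tag{10}$$

*If $n=n_\varepsilon$ and $\mathcal L_{\pi_n}\le\varepsilon$, the first two terms in parentheses sum to at most $2\sqrt{n_\varepsilon\varepsilon}$.*

*(b) If $u\in C^2$, then every family $\mathcal F$ satisfies*

$$R_{\mathcal F}\le\sqrt{C\Delta_{\rm fm}}+\sqrt{\mathcal L_{\rm mix}\,\sup_{\mathcal P\in\mathcal F}\Gamma_{\mathcal P}}.\tag{11}$$

*By (4), both parts bound the distribution error and the cross-schedule disagreement of the whole family.*

The proof is in Appendices A.1–A.3. As $\varepsilon\to0$ we have $n_\varepsilon\to\infty$. The condition $nK_n\ge L$ then holds, and the last term of (10) is a vanishing multiple of $\sqrt{\Delta_{\rm fm}}$. Solving (9) gives

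$$\sqrt{n_\varepsilon\varepsilon}\asymp
\begin{cases}
H^{1/(2\beta+1)}\,\varepsilon^{\beta/(2\beta+1)}&\text{for all schedules},\\
H^{1/(4\beta+1)}\,\varepsilon^{2\beta/(4\beta+1)}&\text{for }K_n=n,\\
\sqrt{\varepsilon\log(H^2/\varepsilon)}&\text{for }K_n=2^{n-1}.
\end{cases}$$

Tuning $n$ can be avoided. The fixed law $\sum_{k\ge1}\pi_{2^k}/(k(k+1))$ achieves these rates up to a factor $O(\log n_\varepsilon)$, by applying (10) with $2^k\in[n_\varepsilon,2n_\varepsilon]$.

In part (b), a uniform $K$-step grid has map error at most $\sqrt{C\mathcal L_{\rm mix}/K}$. A single loss value thus gives a guarantee that improves with the sampling budget.

**Transfer of alignment.** Terminal alignment may increase $\Delta_{\rm fm}$ on purpose, so a cross-schedule bound without this term is useful. We obtain one from the states $\widehat X_s=T(Z;0,s)$, which the map-based adjoint of Anonymous (2027) already computes.

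**Corollary 2 (One-step alignment transfers to all schedules).** *Use $\widehat X_s$ in place of $X_s$ in (5) and (7), and $\partial_s\widehat X_s$ in place of $X-Z$ in (7). Replace $\Delta_{\rm fm}$ by $\int_0^1\mathbb E|r(Z;0,t)|^2dt$, and $H$ by $M\|(1+\sup_s|\widehat X_s|)^q\|_{L^2}$. Then (10) and (11) hold for*

$$\widehat R_{\mathcal F}=\Big\|\sup_{\mathcal P\in\mathcal F}|G_{\mathcal P}(Z)-T(Z;0,1)|\Big\|_{L^2}.$$

*Moreover,*

$$\mathbb E\sup_{\mathcal P\in\mathcal F}\rho(G_{\mathcal P}(Z))\le\mathbb E\rho(T(Z;0,1))+G_\rho\widehat R_{\mathcal F}.\tag{12}$$

Each loss in this corollary can be sampled with a fixed number of network evaluations and derivatives.

## 6 Lower Bounds

Throughout this section, $d=1$ and $p_0=p_{\rm data}=\mathcal N(0,1)$. Put $\sigma_t^2=(1-t)^2+t^2$ and $\ell=\dot\sigma/\sigma$, so that $e^\Lambda=\sqrt2$.

**Theorem 3 (Optimality).**

*(a) Let $\mathcal F$ be $\mathcal F_{\rm all}$ or $\mathcal F_{\mathcal K}$. Suppose that $H$ exceeds a constant depending only on $\beta$, and that $n_\varepsilon\ge3$. For every time law $\pi$, there is a smooth model with the following properties.*

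- *It satisfies (A1), and it satisfies (A2) with $L=\sqrt2$, $q=1$ and the given $H$.*
- *Its velocity and its one-step map are exact, and $\mathcal L_\pi\le\varepsilon$.*
- *Some $\mathcal P\in\mathcal F$ has $G_{\mathcal P}(z)=z+\kappa$, where*

$$W_2(p_{\mathcal P},p_{\rm data})=\kappa\ge c_\beta\,\vartheta^{\beta+3/2}\sqrt{n_\varepsilon\varepsilon}.\tag{13}$$

*For $\mathcal F_{\rm all}$, this schedule has two steps and $\vartheta=1$. For $\mathcal F_{\mathcal K}$, it is a uniform grid. One may take $\vartheta=1/6$ for $K_n=n$, $\vartheta=1/2$ for $K_n=2^{n-1}$, and $\vartheta=c_\beta/\log\log(16+H^2/\varepsilon)$ for arbitrary $\mathcal K$.*

*(b) Fix a schedule $\mathcal P$ and $a_0,a_1>0$. Over smooth models satisfying (A1), $\Delta_{\rm fm}\le a_0$ and $\mathcal L_{\rm mix}\le a_1$, the supremum of $W_2(p_{\mathcal P},p_{\rm data})$ equals $\sqrt{Ca_0}+\sqrt{\Gamma_{\mathcal P}a_1}$.*

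In part (a), the expectation of the penalty $\rho(y)=y_+$ differs by at least $\kappa/2$ between $\mathcal P$ and the one-step schedule. The cross-schedule rates in the three main cases are therefore optimal too. The residual of these models does not depend on $x$, so changing the training states cannot improve the rates.

The next result separates the roles of the time law and the assumptions. All its models have $\Delta_{\rm fm}=0$.

**Proposition 4 (Separations).** *Fix a schedule $\mathcal P$ with first positive knot $t_1$.*

*(i) Under (A1) and (A2), with constants as in Theorem 3(a) and $\varepsilon$ small, a uniform-law loss of at most $\varepsilon$ permits*
$$W_2(p_{\mathcal P},p_{\rm data})\ge c_\beta t_1H^{1/(2\beta+1)}\varepsilon^{\beta/(2\beta+1)}.$$
*Without a bound on $H$, the error need not vanish with this loss.*

*(ii) There are models satisfying (A1) and (A2) uniformly, with $\beta=1$, whose uniform-law loss tends to zero while $\mathcal E_{\rm lsd}(\mathcal P)$ has a positive limit.*

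*(iii) Suppose spatial Lipschitz bounds are imposed only on $v$. Then there are smooth models with uniformly bounded $M$ such that $\sup_\pi\mathcal L_\pi\to0$, while the uniform two-step sampler has $W_2$ error at least $1-o(1)$.*

By (i), the time laws (6) improve polynomially on uniform time sampling. For the models in (ii), the right side of (1) stays bounded away from zero, while Theorem 1 proves that the errors of all schedules tend to zero.

## 7 Conclusion and Limitations

Simulation-free losses can certify a flow map across infinitely many schedules. For LSD, the best guarantee is governed by the effective number of schedules (9). Dyadic partitions offer every step count with a polynomially better worst-case guarantee than uniform grids. The mixed residual gives a square-root guarantee without restricting the schedules.

Theorem 1 assumes more about the finite-time map than (1) does. Proposition 4 shows that, for LSD, neither spatial stability nor time regularity can simply be dropped. We do not know whether (A1) can be weakened for the mixed loss. For general $\mathcal K$, our bounds differ by a power of $\log\log(1/\varepsilon)$. The results concern worst-case models and population losses. We do not analyze optimization or statistical error, and we have not tested the objectives experimentally.

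## A Theoretical Analysis and Proofs

We first compare every schedule with one deterministic path. We then bound the local errors by integrals of the residual, and choose the path at random. The lower bounds come last.

### A.1 From composed transitions to one reference path

Square the Lipschitz inequality for $T(\cdot;t,t+h)$, subtract $|x-x'|^2$, divide by $2h$, and let $h\downarrow0$. At every Lebesgue point of $\ell$ this gives

$$\langle v(x,t)-v(x',t),x-x'\rangle\le\ell(t)|x-x'|^2.$$

By Grönwall's inequality, any two absolutely continuous curves satisfy

$$w(t)|x_t-x'_t|\le w(s)|x_s-x'_s|+\int_s^tw(\tau)\big|\dot x_\tau-v(x_\tau,\tau)-\dot x'_\tau+v(x'_\tau,\tau)\big|\,d\tau.\tag{14}$$

Comparison with a constant curve rules out blow-up. The forward flow $\phi_{s,t}$ of $v$ is therefore well defined.

Fix an absolutely continuous path $y:[0,1]\to\mathbb R^d$ with $\dot y\in L^2$, and write

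$$D^2=\int_0^1|\dot y_t-v(y_t,t)|^2dt,\qquad \varrho(s,t)=|r(y_s;s,t)|,\qquad f(s,t)=\frac{T(y_s;s,t)-\phi_{s,t}(y_s)}{t-s}.$$

**Lemma 5 (Reduction to local errors).** *Under (A1), every schedule satisfies*

$$|G_{\mathcal P}(y_0)-y_1|\le\sqrt C\,D+\sum_j(t_j-t_{j-1})\,w(t_j)\,|f(t_{j-1},t_j)|.\tag{15}$$

*For all $s<t$,*

$$(t-s)\,w(t)\,|f(s,t)|\le\int_s^tw(\tau)\varrho(s,\tau)\,d\tau.\tag{16}$$

*Proof.* Consider a step $[s,t]$ that starts from the sampler's state $x$. Insert $T(y_s;s,t)$ and $\phi_{s,t}(y_s)$ between $T(x;s,t)$ and $y_t$. By (A1) and (14),

$$w(t)|T(x;s,t)-y_t|\le w(s)|x-y_s|+(t-s)w(t)|f(s,t)|+\int_s^tw(\tau)|\dot y_\tau-v(y_\tau,\tau)|\,d\tau.$$

Sum over the steps, use $w(1)=1$, and apply Cauchy–Schwarz to obtain (15). For (16), apply (14) to $\tau\mapsto T(y_s;s,\tau)$ and $\tau\mapsto\phi_{s,\tau}(y_s)$. ∎

### A.2 A trace estimate for arbitrarily many steps

**Lemma 6 (Staircase estimate).** *Assume (A1) and (A2). Let $0<\delta\le1/(3L)$ and $3\delta\le\omega\le1$, and put $M_y=M(1+\sup_t|y_t|)^q$. Let $[a_j,b_j]\subset[0,1]$ be finitely many intervals with disjoint interiors and lengths $0<h_j\le\omega$. Then*

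$$\sum_jh_jw(b_j)|f(a_j,b_j)|\le c_\beta e^\Lambda\Big(\delta^{-1/2}\|\varrho\|_{L^2(B_\omega)}+M_y\delta^\beta+L\sqrt\delta\,D\Big).\tag{17}$$

*Proof.* **Step 1: a square near each step.** Fix an interval $[a,b]$ of length $h$. Enlarge it to $[a',b']\subset[0,1]$ of length $h'=\max(h,3\delta)$, and set

$$S=[a',a'+\delta]\times[b'-\delta,b'].$$

Every $(s,t)\in S$ lies within distance $3\delta$ of $(a,b)$ and satisfies $h'/3\le t-s\le\omega$.

Since $v$ is $L$-Lipschitz, (14) also holds with $\ell$ replaced by $\min(\ell_+,L)$. Put $A=\exp\int_{a'}^{b'}\min(\ell_+,L)\ge1$. Flows between times in $[a',b']$ are $A$-Lipschitz, and on $S$,

$$|f(s,t)|\le A\bar\varrho(s,t),\qquad\text{where }\ \bar\varrho(s,t)=\frac1{t-s}\int_s^t\varrho(s,\tau)\,d\tau.$$

Because $b'-b\le3\delta$, we also have $w(b)A\le e^{\Lambda+3L\delta}\le e^{\Lambda+1}$.

**Step 2: a Hölder approximation of $f$.** Let $\gamma$ solve the learned ODE on $[0,1]$ with $\gamma_a=y_a$. Put $U(s,t)=u(\gamma_s;s,t)$ and

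$$\tilde f(s,t)=U(s,t)-\int_0^1U\big(s+\lambda(t-s),\,s+\lambda(t-s)\big)\,d\lambda.$$

The substitution inside the integral is linear and does not expand the maximum norm. Hence $[\tilde f]_\beta\le2M_y$.

Since $U(\tau,\tau)=\dot\gamma_\tau$, the values $\tilde f(s,t)$ and $f(s,t)$ are obtained by evaluating

$$x\mapsto u(x;s,t)-\frac1{t-s}\int_s^tv(\phi_{s,\tau}(x),\tau)\,d\tau$$

at $\gamma_s$ and $y_s$, respectively. In particular, $\tilde f(a,b)=f(a,b)$. For $(s,t)\in S$, this function of $x$ is $2LA$-Lipschitz. Grönwall's inequality, run forward or backward from $a$, gives $|\gamma_s-y_s|\le e\sqrt{3\delta}\,D$. Thus

$$|\tilde f-f|\le10LA\sqrt\delta\,D\quad\text{on }S.$$

**Step 3: recovery of the point value.** Let $Q$ be the Taylor polynomial of $\tilde f$ at $(a,b)$, of degree $\lceil\beta\rceil-1$. Then $Q(a,b)=f(a,b)$, and $|Q-\tilde f|\le2M_y(3\delta)^\beta$ on $S$.

Rescale $S$ to the unit square. The point $(a,b)$ then lies in a fixed bounded set. Equivalence of norms on polynomials of bounded degree gives $|Q(a,b)|\le c_\beta\,{\rm avg}_S|Q|$. The constant is independent of $d$, because we may first project $Q$ onto the direction of $Q(a,b)$. Combining these estimates yields

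$$w(b)|f(a,b)|\le c_\beta e^\Lambda\big({\rm avg}_S\,\bar\varrho+M_y\delta^\beta+L\sqrt\delta\,D\big).\tag{18}$$

**Step 4: summation.** For the $j$th interval, ${\rm avg}_{S_j}\bar\varrho=\iint\varrho\,k_j$, where

$$k_j(s,\tau)=\delta^{-2}\,\mathbf 1_{[a_j',a_j'+\delta]}(s)\int_{b_j'-\delta}^{b_j'}\frac{\mathbf 1\{s<\tau<t\}}{t-s}\,dt.$$

This is a probability density supported in $B_\omega$. Since $t-s\ge h_j'/3$,

$$h_jk_j(s,\tau)\le\frac3\delta\min\Big(1,\frac{h_j}{3\delta}\Big)\mathbf 1_{[a_j',b_j']}(\tau).$$

Fix $\tau$. A term can be nonzero only if $[a_j,b_j]$ meets $[\tau-3\delta,\tau+3\delta]$. The intervals contained in this window have total length at most $6\delta$, so their minima sum to at most $2$. At most two other intervals meet the window.

Hence $k=\sum_jh_jk_j\le12/\delta$. Also $\iint k=\sum_jh_j\le1$, so $\|k\|_{L^2}^2\le12/\delta$. Multiply (18) by $h_j$, sum over $j$, and apply Cauchy–Schwarz. ∎

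### A.3 Distribution and cross-schedule bounds

We use the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1) in the following form. Suppose a narrowly continuous family of probability measures $(p_t)_{t\in[0,1]}$ solves $\partial_tp_t+\nabla\cdot(V_tp_t)=0$, where $V$ is Borel and $\int_0^1\int|V_t|^2dp_t\,dt<\infty$. Then there is a random absolutely continuous path $Y$, with $\dot Y\in L^2$, such that $\dot Y_t=V_t(Y_t)$ for almost every $t$ and $Y_t\sim p_t$ for every $t$.

*Proof of Theorem 1.* Differentiating test functions along $X_t$ shows that the laws of $X_t$ solve the continuity equation with field $v_{\rm fm}$. Conditional Jensen gives the required integrability. Let $Y$ be the resulting path. The pair $(Y_0,Y_1)$ is an admissible coupling in (3).

Apply the two lemmas with $y=Y$. Since $Y_s$ and $X_s$ have the same law,

$$\mathbb ED^2=\Delta_{\rm fm},\qquad\mathbb E\int\varrho^2\,d\pi=\mathcal L_\pi.$$

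Under (A2), the inequality $\sup_t|Y_t|\le|Y_0|+\int_0^1|v_{\rm fm}(Y_t,t)|dt$, followed by Minkowski and Jensen, gives $\|M_Y\|_{L^2}\le H$.

**Part (a).** Take $\omega=1/K_n$ and $\delta=1/(3nK_n)$. Call a step short if its length is at most $\omega$, and long otherwise.

Lemma 6 bounds the contribution of the short steps to (15) by a random variable that does not depend on the schedule. The band $B_\omega$ has area at most $\omega$, and $\pi_n\ge\frac12{\rm Unif}(B_\omega)$. Therefore

$$\delta^{-1}\,\mathbb E\|\varrho\|^2_{L^2(B_\omega)}\le\frac{2\omega}\delta\mathcal L_{\pi_n}=6n\mathcal L_{\pi_n}.$$

The $L^2$ norm of the right side of (17) is thus bounded by the second term of (10).

For $\mathcal F_{\rm all}$, every step is short. For $\mathcal F_{\mathcal K}$, the long steps are distinct cells of the grids $K_1,\dots,K_{n-1}$, with total length at most one. By (16) and Cauchy–Schwarz, they contribute at most

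$$e^\Lambda\Big(\sum_{i=1}^n\int\varrho^2\,d\mu_{K_i}\Big)^{1/2}.$$

This variable is also the same for all schedules, and its $L^2$ norm is at most $e^\Lambda\sqrt{2n\mathcal L_{\pi_n}}$. Take the supremum over $\mathcal P$ in (15), and then the $L^2$ norm. This proves (10). The last assertion follows from (9).

**Part (b).** Now $r\in C^1$, and (2) gives $r(x;t,t)=0$. Define

$$g(\tau,t)=|\partial_sr(Y_\tau;\tau,t)+D_xr(Y_\tau;\tau,t)\,v_{\rm fm}(Y_\tau,\tau)|.$$

The chain rule along $Y$ gives $\varrho(s,t)\le\int_s^tg(\tau,t)\,d\tau$. Let

$$A_{\mathcal P}=\bigcup_j\{(\tau,t):t_{j-1}<\tau<t<t_j\}.$$

These triangles are disjoint, and $\iint_{A_{\mathcal P}}w(t)^2\,d\tau\,dt=\Gamma_{\mathcal P}$. Lemma 5 gives, for all schedules simultaneously,

$$|G_{\mathcal P}(Y_0)-Y_1|\le\sqrt C\,D+\iint_{A_{\mathcal P}}w(t)g(\tau,t)\,d\tau\,dt\le\sqrt C\,D+\sqrt{\Gamma_{\mathcal P}}\,\|g\|_{L^2(\mathbb T)}.$$

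Equality of marginals and conditional Jensen give $\mathbb E\|g\|_{L^2(\mathbb T)}^2\le\mathcal L_{\rm mix}$. This proves (11). ∎

*Proof of Corollary 2.* Repeat the proof with $Y_s=T(Z;0,s)$. Here $Y_0=Z$, $Y_1=T(Z;0,1)$ and $\dot Y_t-v(Y_t,t)=r(Z;0,t)$. In the definition of $g$, use $\dot Y_\tau$ in place of $v_{\rm fm}(Y_\tau,\tau)$. The moments of $D$, $\varrho$, $g$ and $M_Y$ are then the modified quantities by definition. Inequality (12) follows from the Lipschitz property of $\rho$. ∎

### A.4 Gaussian models and optimality

In the setting of Section 6, $X_t\sim\mathcal N(0,\sigma_t^2)$, $v_{\rm fm}(x,t)=\ell(t)x$ and $w(t)=1/\sigma_t$. We have $2^{-1/2}\le\sigma_t\le1$ and $|\dot\sigma_t|\le1$.

For a smooth function $F$ on $\mathbb T$ that vanishes on the diagonal, define

$$T(x;s,t)=\sigma_t\big(x/\sigma_s+F(s,t)\big).\tag{19}$$

The associated $u$ is smooth and $\sqrt2$-Lipschitz in $x$, and (A1) holds. With $g_0(t)=\partial_tF(s,t)|_{s=t}$, direct calculation gives

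$$v=v_{\rm fm}+\sigma_tg_0(t),\qquad r=\sigma_t\big(\partial_tF(s,t)-g_0(t)\big),\qquad G_{\mathcal P}(z)=z+\sum_jF(t_{j-1},t_j).$$

The Wasserstein error is the absolute value of the last sum.

**Perturbations near selected knots.** Fix smooth functions $\psi,\chi:\mathbb R\to[0,1]$. Let $\psi$ be supported in $(-1,1)$, with $\psi(0)=1$. Let $\chi$ vanish on $(-\infty,1/2]$ and equal $1$ on $[1,\infty)$.

Take $0<\delta\le1$ and a finite set $S\subset[0,1)$ whose windows $(\xi-\delta,\xi+\delta)$, $\xi\in S$, are disjoint. Let $S^\delta$ be the union of the windows. For $\alpha>0$, put

$$F(s,t)=\alpha\,(t-s)\,\chi\Big(\frac{t-s}\delta\Big)\sum_{\xi\in S}\psi\Big(\frac{s-\xi}\delta\Big).\tag{20}$$

Then $g_0=0$, so the velocity is exact. The model has three further properties.

1. **Loss.** We have $|r|\le\alpha(1+\|\chi'\|_\infty)\mathbf 1\{s\in S^\delta\}$. Hence $\mathcal L_\pi\le c_1\alpha^2\,\pi(s\in S^\delta)$ for an absolute constant $c_1$.

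2. **Regularity.** The learned trajectories are $\gamma_s=\sigma_sz$, with $|z|\le\sqrt2\min|\gamma|$. Along them,
$$u(\gamma_s;s,t)=z\,\frac{\sigma_t-\sigma_s}{t-s}+\sigma_t\frac{F(s,t)}{t-s}.$$
The first quotient is a fixed smooth function. Derivatives of order $j\le\lceil\beta\rceil$ of the second term are at most $c_\beta\alpha\delta^{-j}$. Treating distances below and above $\delta$ separately bounds its seminorm by $c_\beta\alpha\delta^{-\beta}$. Thus (A2) holds with $q=1$ whenever $H\ge c_\beta(1+\alpha\delta^{-\beta})$.

3. **Error.** We have $F\ge0$. Each step of length $h\ge\delta$ that starts in $S$ adds exactly $\alpha h$ to the output.

*Proof of Theorem 3(a).* Put $m=n_\varepsilon-1\ge2$ and $\delta=\vartheta/(8mK_m)$. We construct at least $\vartheta m$ schedules in $\mathcal F$, each with a set of selected knots, such that:

- the windows around all selected knots are pairwise disjoint and avoid $0$;
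- in each schedule, the steps that start at selected knots each have length at least $\delta$, and have total length at least $\vartheta/2$.

**All schedules.** Here $\vartheta=K_m=1$. Take the schedules $(0,i/(2m),1)$ for $1\le i\le m$, and select the middle knot of each.

**Uniform grids.** Let $\varphi$ be Euler's totient function. Call $K\in\{K_1,\dots,K_m\}$ *good* if $K\ge2$ and $\varphi(K)\ge\vartheta K$. Each stated value of $\vartheta$ leaves at least $\vartheta m$ good integers.

- If $K_n=2^{n-1}$, all except $K_1$ are good with $\vartheta=1/2$.
- If $K_n=n$, summing over primes $p$ gives
$$\sum_{K\le m}\Big(1-\frac{\varphi(K)}K\Big)\le\sum_{K\le m}\sum_{p\mid K}\frac1p\le m\sum_p\frac1{p^2}<\frac m2.$$
Thus more than $m/3$ integers $K\le m$ satisfy $\varphi(K)\ge K/4$, and $K=2$ is one of them. Removing $K=1$ leaves at least $\max(1,m/3-1)\ge m/6$.
- For arbitrary $\mathcal K$, minimality in (9) gives $K_m\le(H^2/\varepsilon)^{1/(2\beta)}$. We have $\liminf_{K\to\infty}\varphi(K)\log\log K/K>0$ (Hardy & Wright, 2008, Theorem 328). For a small enough $c_\beta$, the stated $\vartheta$ is therefore at most $1/2$ and makes all of $K_2,\dots,K_m$ good.

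A good $K$ has $\varphi(K)$ reduced knots $j/K$, with $1\le j<K$ and $\gcd(j,K)=1$. Distinct good integers share no reduced knot. Suppose a reduced knot $j/K$ is at distance less than $2\delta$ from a reduced knot $j'/K'$ of another good integer. Then

$$0<|jK'-j'K|<2\delta KK'.$$

The integer $jK'-j'K$ is a nonzero multiple of $\gcd(K,K')$, so it has at most $4\delta KK'/\gcd(K,K')$ possible values. Each value allows at most $\gcd(K,K')$ residues $j$ modulo $K$. Hence at most $4\delta KK'$ knots of $K$ conflict with $K'$.

Delete the conflicting knots for all $K'$, and select the remaining reduced knots. Their number is at least

$$\vartheta K-4\delta KmK_m=\vartheta K/2.$$

Each starts a step of length $1/K\ge2\delta$. Both required properties follow.

**Choice of the model.** By disjointness, one of the constructed schedules $\mathcal P$ has a selected set $S$ with $\pi(s\in S^\delta)\le1/(\vartheta m)$. Use (20) with

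$$\alpha=c\,\vartheta^{\beta+1/2}\sqrt{m\varepsilon},$$

where $c>0$ is small and depends only on $\beta$.

Property 1 gives $\mathcal L_\pi\le c_1c^2\varepsilon\le\varepsilon$. Since $m<n_\varepsilon$, we have $\sqrt{m\varepsilon}<H(mK_m)^{-\beta}$, and so $\alpha\delta^{-\beta}\le c\,8^\beta H$. Property 2 then gives (A2). The windows avoid $0$, so the one-step map is exact. Property 3 gives $\kappa\ge\alpha\vartheta/2$, which is (13) because $m\ge n_\varepsilon/2$. ∎

*Proof of Theorem 3(b).* The upper bound is (11). For the lower bound, take smooth $g_0,g_1$ and use (19) with

$$F(s,t)=\int_s^tg_0(\tau)\,d\tau+\int_s^t\!\int_s^\tau g_1(\tau',\tau)\,d\tau'\,d\tau.$$

The residual is independent of $x$, and $\partial_sr=-\sigma_tg_1(s,t)$. Therefore

$$\Delta_{\rm fm}=\int_0^1\frac{g_0^2}{w^2},\qquad\mathcal L_{\rm mix}=\iint_{\mathbb T}\frac{g_1(s,t)^2}{w(t)^2},\qquad G_{\mathcal P}(z)-z=\int_0^1g_0+\iint_{A_{\mathcal P}}g_1.$$

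Choose $g_0=\sqrt{a_0/C}\,w^2$. Let smooth functions $g_1$ converge in $L^2$ to $\sqrt{a_1/\Gamma_{\mathcal P}}\,w(t)^2\mathbf 1_{A_{\mathcal P}}$, normalized so that $\mathcal L_{\rm mix}=a_1$. The shift converges to $\sqrt{Ca_0}+\sqrt{\Gamma_{\mathcal P}a_1}$. ∎

### A.5 Separating examples

*Proof of Proposition 4.* (i) Use (20) with $S=\{0\}$, $\delta=(\varepsilon/H^2)^{1/(2\beta+1)}\le t_1$ and $\alpha=cH\delta^\beta$. The uniform law gives the window mass at most $2\delta$. For small $c$, Properties 1–3 give loss at most $\varepsilon$, condition (A2), and error at least $\alpha t_1$. For the last assertion, keep $\alpha=1$ and let $\delta\to0$.

(ii) Use (19) with $F(s,t)=(t-s)\,\delta\,\psi(s/\delta)\sin((t-s)/\delta)$. The quotient $F/(t-s)$ vanishes on the diagonal, and is bounded and Lipschitz uniformly in $\delta\le1$. Hence the velocity is exact and (A2) holds uniformly with $\beta=1$. The residual is uniformly bounded and supported in $\{s<\delta\}$, so the uniform-law loss is $O(\delta)$. The first step alone contributes

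$$\int_0^{t_1}\sigma_t^2\big(\delta\sin(t/\delta)+t\cos(t/\delta)\big)^2dt\longrightarrow\frac12\int_0^{t_1}\sigma_t^2t^2\,dt>0$$

to $\mathcal E_{\rm lsd}(\mathcal P)$ as $\delta\to0$. The other steps contribute nothing once $\delta\le t_1$.

(iii) For $0<\eta<1$, choose a smooth $g:\mathbb R\to[-1,1]$ with two properties. First, $g=1$ on the lattice $\eta\mathbb Z$. Second, outside a set of Gaussian measure at most $\eta^2$, the point $z+g(z)$ is the lattice point nearest to $z$. To obtain $g$, modify the rounding displacement in small neighborhoods of the lattice points and their midpoints. Then $\mathbb Eg(Z)^2\le2\eta^2$. Define

$$T(x;s,t)=\sigma_t\big(x/\sigma_s+4(t-s)^2g(x/\sigma_s)\big).$$

The velocity is exact. The ratio $x/\sigma_s$ is constant along its trajectories, so $M$ is bounded independently of $\eta$. The residual is $8\sigma_t(t-s)g(x/\sigma_s)$, which gives $\mathcal L_\pi\le128\eta^2$ for every $\pi$.

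In the coordinate $z=x/\sigma_s$, each step of the schedule $(0,\frac12,1)$ applies $z\mapsto z+g(z)$. With probability at least $1-\eta^2$, the first step moves by at most $\eta/2$ onto the lattice, and the second adds $1$. The total displacement is always at most $2$. The output mean therefore tends to $1$ as $\eta\to0$, while the data mean is $0$. The difference of means is a lower bound on $W_2$. ∎
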